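# Cooperation under Finitely Many Levels of Belief about the Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When discount factors are private information, grim-trigger cooperation depends on the entire hierarchy of beliefs about them. Does this remain true when all strategies are allowed? We answer for generic two-player stage games with a pure equilibrium $\sigma$, and for finite belief spaces in which a player may also have private doubt about his own discount factor. There are exactly two cases. If the stage game has a second equilibrium, or a curb set that is not tight, then one level of belief in patience suffices to approximate every feasible payoff that strictly dominates that of $\sigma$. Otherwise no finite number of levels guarantees any payoff but that of $\sigma$, even under a common prior. The negative result needs only an arbitrarily small doubt about one's own discount factor, and for pure equilibria it needs none. It applies to an open set of games that extend the Prisoner's Dilemma.

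## 1 Introduction

A patient player in a repeated Prisoner's Dilemma may hesitate to cooperate because he suspects that his partner is impatient, or that his partner suspects him, and so on. Maor (2010) and Maor and Solan (2015) made this precise for conditional-grim-trigger strategies, under which each player decides at the outset whether to cooperate. In their equilibria, cooperation requires iterated belief, at all levels, that both players are patient.

A repeated game also gives the players time to show each other that they are patient. In this work we ask for which stage games such evidence can replace the higher levels of the hierarchy. We say that $k$ levels of belief suffice if every finite belief space has an equilibrium, of any form, in which the players cooperate wherever their patience is believed up to level $k$.

We show that in a generic two-player game with a pure equilibrium, either one level suffices or no finite number does (Theorem 3.2). The best-response structure of the stage game decides which. A *curb set* is a product set of actions that contains all best responses to mixtures of its elements. It is *tight* if it contains nothing else. The hierarchy is indispensable exactly when the stage game has a unique equilibrium and all its curb sets are tight.

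The reason is as follows. A curb set that is not tight contains an action that no impatient player would choose, whatever he expects within that set. This action, followed by a delay, proves patience. If all curb sets are tight, then any action that a patient player surely takes is also taken by some impatient player with suitable beliefs. We show that, when the stage equilibrium is unique, this holds along entire histories. A patient player can then attribute every signal to an impatient opponent, and his scepticism spreads to all levels.

A player in our model may have private doubt about his own discount factor, a possibility considered in Section 9.1 of Maor (2010). The positive results hold with or without this doubt. The negative result uses an arbitrarily small doubt to break ties. When each player knows his own discount factor exactly, we prove it only for pure equilibria.

The closest earlier work is that of Maor and Solan (2015). Their Example 5.4 already shows that a signalling period can produce cooperation where grim triggers cannot. Harrington and Zhao (2012) study the signalling of patience in the Prisoner's Dilemma with two types, and Blonski and Probst (2008) study the gradual building of trust. These papers fix a simple information structure. Chassang and Takahashi (2011) study robustness to small amounts of incomplete information about stage payoffs.

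Our negative result is a contagion argument in the tradition of Rubinstein (1989) and Weinstein and Yildiz (2007, 2013, 2016). Those papers perturb the payoffs in order to start the contagion. Here the stage payoffs are common knowledge, so the contagion must be built from best responses in the given game, and it must withstand every signal that an equilibrium might use. Static games with restricted payoff uncertainty are treated by Penta (2013) and by Chen, Takahashi and Xiong (2022).

We borrow several devices. Curb sets are due to Basu and Weibull (1991). Signalling by burning money goes back to Ben-Porath and Dekel (1992), and Hurkens (1996) combined it with curb sets. Stage equilibria serve as rewards in Benoît and Krishna (1985), and the first deviator is fined in Abreu and Matsushima (1992). Cavounidis et al. (2025) use analyticity in the discount factor to rule out ties.

## 2 The Model

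Let $\Gamma$ be a two-player game with finite action sets $A_i$ and payoff functions $u_i$. Throughout, $j$ denotes the opponent of player $i$. Let $\sigma$ be a strict, hence pure, equilibrium of $\Gamma$. Except in the proof of Lemma 3.3 and in the examples, we normalize payoffs so that $u(\sigma)=0$ and $|u_i|\le1$. The game is repeated, and actions are observed.

A *belief space* consists of finite or countable sets of types $T_1,T_2$. Each type $t\in T_i$ has

- a belief $P(\cdot\mid t)\in\Delta(T_j)$, and
- a distribution $F_t$ on $(0,1)$ of his own discount factor. Given $t$, this discount factor is independent of the other player's type.

The space is *exact* if every $F_t$ is a point mass. It has a *common prior* if the beliefs are the conditionals of a distribution on $T_1\times T_2$ that gives every type positive probability. A *state* is a pair of types.

Type $t$ evaluates a play $(a^s)_{s\ge1}$ by $\sum_s w_s u_i(a^s)$. Here
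$$w_s=\int(1-\lambda)\lambda^{s-1}\,dF_t(\lambda),\qquad W_s=\sum_{r\ge s}w_r=\int\lambda^{s-1}\,dF_t(\lambda),$$
and we suppress the dependence on $t$.

A *course of action* assigns a mixed action to every finite history. A strategy profile $\eta$ assigns a course of action $\eta(t)$ to every type. It is a *Bayesian equilibrium* if each $\eta(t)$ is optimal given $P(\cdot\mid t)$. It is *perfect* if each type's continuation is optimal after every history, with respect to beliefs that are updated by Bayes' rule whenever the opponent's last action had positive probability.

For $\bar\lambda,p\in(0,1)$ define
$$E_i^0=\{t\in T_i: F_t([\bar\lambda,1))=1\},\qquad E_i^{k+1}=\{t\in E_i^0: P(E_j^k\mid t)\ge p\}.$$
These sets decrease with $k$. They are the steps of Maor and Solan's iterated $f$-belief, with $f\equiv p$.

**Definition 2.1.** A payoff vector $v$ is *attainable with $k$ levels* if for every $\epsilon>0$ there are $\bar\lambda,p\in(0,1)$ with the following property. Every finite belief space has a Bayesian equilibrium in which, at every state in $E_1^k\times E_2^k$, each player $i$'s expected payoff given the state is within $\epsilon$ of $v_i$.

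The equilibrium may be tailored to the belief space. The payoff $u(\sigma)$ is always attainable.

## 3 Main Result: One Level or Infinitely Many

### 3.1 The Characterization

For $Y\subseteq A_j$, let $\beta_i(Y)$ be the set of actions that are a best response to some element of $\Delta(Y)$. Let $\beta_i^!(Y)$ be the set of actions that are the unique best response to some element of $\Delta(Y)$. A nonempty set $X_1\times X_2$ is a *curb set* if $\beta_i(X_j)\subseteq X_i$ for $i=1,2$. It is *tight* if both inclusions are equalities. For example, if some action is strictly dominated, then $A_1\times A_2$ is a curb set that is not tight.

**Definition 3.1.** A game is *generic* if:

- (G1) for each $i$, each nonempty $J\subseteq A_j$ and any $|J|+1$ distinct actions $a\in A_i$, the vectors $(u_i(a,b))_{b\in J}$ are affinely independent;
- (G2) if it has a pure equilibrium and another equilibrium, then its equilibrium payoff vectors do not lie on a line.

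Our main result is the following.

**Theorem 3.2.** *Let $\Gamma$ be generic, with a pure equilibrium $\sigma$.*

1. *Suppose that $\Gamma$ has another equilibrium, or a curb set that is not tight. Then every feasible $v$ with $v_i>u_i(\sigma)$ for $i=1,2$ is attainable with one level, by perfect equilibria.*
2. *Otherwise no $v\ne u(\sigma)$ is attainable with any finite number of levels. This remains true if Definition 2.1 is restricted to spaces with a common prior and to states of positive probability.*

### 3.2 Generic Games

**Lemma 3.3.** *Almost every game is generic. In a generic game, $u_i(\cdot,b)$ is one-to-one for every $b\in A_j$, and $\beta_i=\beta_i^!$. In particular, pure equilibria are strict.*

**Proof:** Condition (G1) says that finitely many nonzero polynomials do not vanish. The case $|J|=1$ gives injectivity.

Let $I$ be the set of best responses to a mixed action $\alpha$ with support $J$. The vectors $(u_i(a,b))_{b\in J}$, $a\in I$, lie on a hyperplane, so (G1) gives $|I|\le|J|$. Thus the game is nondegenerate. By (G1), applied to $|I|-1$ of the coordinates, these vectors are affinely independent. Hence for each $a\in I$ there is $y\in\mathbb R^J$ whose inner product with them is uniquely maximized at $a$. For small $x>0$, the action $a$ is the unique best response to the normalization of $\alpha+xy$. This proves $\beta_i=\beta_i^!$.

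We turn to (G2). A nondegenerate game has an odd number of equilibria (Lemke and Howson, 1964), and each is supported on a square block $B$ of the payoff matrix. Outside a null set, $B$ determines the equilibrium, and player $i$ receives
$$\varphi_B(u_i)=1/(\mathbf 1^\top U^{-1}\mathbf 1),$$
where $U$ is the restriction of $u_i$ to $B$. The function $\varphi_B$ depends on every cell of $B$, as differentiation at the identity matrix shows.

If (G2) fails, there are three equilibria with collinear payoffs and distinct blocks $B_0,B_1,B_2$, where $B_0$ is a single cell. Collinearity is a rational equation in $(u_1,u_2)$. It defines a null set unless $\varphi_{B_1}-\varphi_{B_0}$ and $\varphi_{B_2}-\varphi_{B_0}$ are linearly dependent. Two distinct square blocks differ in at least two cells, so some cell outside $B_0$ lies in exactly one of $B_1,B_2$. Exactly one of the two functions depends on this cell, and neither is zero. They are therefore independent. $\Box$

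### 3.3 Proof of Theorem 3.2

Call a periodic sequence $\tau=(\tau^s)$ of pure action profiles a *cooperation path* if its average payoffs $d_1,d_2$ are positive. Every $v$ in part 1 is a limit of such averages. By Lemma 4.1 below, a play that follows $\tau$ from a fixed stage on gives the types in $E_i^0$ payoffs that tend uniformly to $d_i$ as $\bar\lambda\to1$. Part 1 thus follows from Theorem 4.2 if some curb set is not tight, and from (G2) and Theorem 4.3 if there is another equilibrium.

In part 2, Lemma 3.3 shows that the hypotheses of Theorem 5.1 hold. Given $k,p,\bar\lambda$ and $\epsilon$, apply that theorem with any $\lambda'\in(\bar\lambda,1)$ and with $N$ such that $(\lambda')^N<\epsilon$. In the resulting space, every equilibrium has a state of positive probability in $E_1^k\times E_2^k$ at which both payoffs are within $2\epsilon$ of $0$. For small $\epsilon$ they are not both within $\epsilon$ of a given $v\neq0$. $\Box$

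## 4 Constructing the Equilibria

In this section $\tau$ is a cooperation path and $d=\min(d_1,d_2)$. Genericity is not assumed.

### 4.1 Preliminaries: Stage Weights

Set $R_s=W_s/w_s$. The first part of the next lemma is the familiar fact that an agent with an uncertain discount factor becomes more patient over time (Weitzman, 1998).

**Lemma 4.1.** *For every type:*

1. *$w_s$ is decreasing and $R_s$ is nondecreasing.*
2. *If $R_{s+L}<K$, then $W_{s+L}\le K(1-1/K)^Lw_s$.*
3. *If $(x^r)$ takes values in $[-1,1]$ and has period $\ell$ and average $z$, then $|\sum_{r\in J}w_r(x^r-z)|\le2\ell w_s$ for every interval of stages $J\subseteq[s,\infty)$.*
4. *If the type is in $E_i^0$, then $w_s\le1-\bar\lambda$, $R_s\ge1/(1-\bar\lambda)$ and $W_s\ge\bar\lambda^{s-1}$.*

**Proof:** We have $W_{s+1}/W_s=1-1/R_s$, and $W_{s+1}^2\le W_sW_{s+2}$ by the Cauchy–Schwarz inequality. This gives the monotonicity of $R_s$. In part 2 it follows that $W_s\le Kw_s$, and that each of the next $L$ ratios is at most $1-1/K$. Part 3 is summation by parts, since the partial sums of $x^r-z$ are bounded by $2\ell$. The remaining claims are immediate from the definitions. $\Box$

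### 4.2 A Curb Set That Is Not Tight

**Theorem 4.2.** *Suppose that $X_1\times X_2$ is a curb set and that $a^*\in X_1\setminus\beta_1(X_2)$. There is a stage $n$ such that for every $p\in(0,1)$ there is $\bar\lambda<1$ with the following property. Every finite belief space has a perfect equilibrium in which, at every state in $E_1^1\times E_2^0$, the profile $\tau^s$ is played at every stage $s\ge n$.*

**Proof:** Player 1 will signal at stage 1, player 2 will reply at a stage $m$, and cooperation will start at a stage $n$.

**Constants.** Since $d_1>0$, player 2 has an action $b\ne\sigma_2$. Set
$$c_1=\min_{\alpha\in\Delta(X_2)}\Big(\max_a u_1(a,\alpha)-u_1(a^*,\alpha)\Big)>0,\qquad c_2=-u_2(\sigma_1,b)>0.$$
Let $\ell$ be the period of $\tau$, and let $K=(2\ell+2)/d$. Choose $L\ge1$ and then $m\ge2$ so that, with $K'=K+L$,
$$K(1-1/K)^L<c_2,\qquad K'(1-1/K')^{m-1}<c_1.$$
Put $n=m+L$. By Lemma 4.1(3),
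$$V_i(s):=\sum_{r\ge s}w_ru_i(\tau^r)\ge dW_s-2\ell w_s.\tag{1}$$
Define
$$Q_1=\{t\in T_1:R_m\ge K'\},\qquad Q_2=\{t\in T_2:V_2(n)\ge c_2w_m\}.$$

If a type of player 2 has $R_n<K$, then $V_2(n)\le W_n<c_2w_m$ by Lemma 4.1(2). Hence all types in $Q_1$ and $Q_2$ have $R_n\ge K$. For $t\in Q_1$ we also have $W_n\ge W_m-Lw_m\ge Kw_m$, so (1) gives
$$B(t):=w_mu_1(\sigma_1,b)+V_1(n)\ge w_m.$$

By (1) and Lemma 4.1(4), we can choose $\bar\lambda$, independently of the belief space, so that $E_i^0\subseteq Q_i$ and $pB(t)>2w_1$ for all $t\in E_1^0$. If some $Q_i$ is empty, the profile that always plays $\sigma$ proves the theorem. Assume that neither is empty.

**Strategies.** Stage 1 is played according to an equilibrium of the following finite one-shot Bayesian game. The action sets are $X_1,X_2$ and the payoffs are $w_1u_i$, except that a type $t\in Q_1$ receives an additional $P(Q_2\mid t)B(t)$ for playing $a^*$. Types outside $Q_1$ do not play $a^*$ in this equilibrium, because $a^*\notin\beta_1(X_2)$ and $\beta_1(X_2)\subseteq X_1$.

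A nonempty history is *active* if it meets those of the following conditions that concern past stages: player 1 played $a^*$ at stage 1; the profile $(\sigma_1,b)$ was played at stage $m$; and $\tau^s$ was played at each stage $s\ge n$. After stage 1 the types play as follows.

- After an inactive history, and at all stages $s<n$ other than $m$, all types play $\sigma$.
- At stage $m$ after an active history, the types in $Q_1$ play $\sigma_1$, the types in $Q_2$ play $b$, and the other types of player 2 play $\sigma_2$.
- At a stage $s\ge n$ after an active history, the types in $Q_i$ play $\tau_i^s$.
- In the remaining cases the type continues optimally, given his belief.

After an unexpected $a^*$ at stage 1, player 2 adopts a belief on $Q_1$. After an unexpected $b$ at stage $m$ of an active history, player 1 adopts a belief on $Q_2$. Other unexpected actions leave beliefs unchanged. Thus at active histories player 2 is sure of $Q_1$, and after stage $m$ player 1 is sure of $Q_2$. In particular, the choices in the last item do not affect anyone else's incentives.

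**Incentives.** Where all types play $\sigma$, actions do not affect the continuation, so $\sigma_i$ is optimal.

At an active history of stage $s\ge n$, a type with $R_n\ge K$ receives $V_i(s)\ge2w_s$ by conforming and at most $w_s$ by deviating.

At stage $m$, player 2 receives at most $0$ from an action other than $b$, and exactly $0$ from $\sigma_2$. From $b$ he receives $V_2(n)-c_2w_m$ if $R_n\ge K$, and a negative amount otherwise. His prescribed action is therefore optimal. A type $t\in Q_1$ who assigns probability $q$ to $Q_2$ receives $qB(t)\ge qw_m$ from $\sigma_1$, and at most $qw_m$ from any other action.

At stage 1, player 2's action does not affect his continuation payoff. The continuation payoff of $t\in Q_1$ is $P(Q_2\mid t)B(t)$ after $a^*$ and $0$ otherwise. A type outside $Q_1$ who plays $a^*$ loses at least $c_1w_1$ now and later gains at most $W_m$, which is less than $c_1w_1$ by Lemma 4.1(2). Finally, an action outside $X_i$ does no better than a one-shot best response, which lies in $X_i$.

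The profile is thus a perfect equilibrium. Every type in $E_1^1$ plays $a^*$, since his additional payoff exceeds $2w_1$. Every type in $E_2^0$ replies with $b$. $\Box$

### 4.3 Several Equilibria

**Theorem 4.3.** *Suppose that the equilibrium payoffs of $\Gamma$ do not lie on a line. There is $\bar\lambda<1$ such that every finite belief space has a perfect equilibrium in which $\tau$ is played from the first stage at every state in $E_1^0\times E_2^0$.*

**Proof:** The convex hull of the equilibrium payoffs contains $0$ and has nonempty interior. It therefore contains rational convex combinations $z^1,z^2$ of equilibrium payoffs, with all coordinates less than $d$ in absolute value, such that $z_i^j>z_i^i$ for $i=1,2$. Let $z^0$ be their midpoint. Let $\xi^0,\xi^1,\xi^2$ be periodic sequences of equilibria of $\Gamma$ with averages $z^0,z^1,z^2$. Let $\ell$ be a common period of these sequences and $\tau$.

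After the first departure from $\tau$, all types follow $\xi^i$ if only player $i$ departed, and $\xi^0$ if both did. This is optimal under any beliefs.

It remains to specify play at the histories $(\tau^1,\dots,\tau^{s-1})$. Require each type to give each action probability at least $1/M$ at these histories, where $M$ is large. Posteriors there are then continuous in the strategies. The Kakutani–Fan–Glicksberg theorem gives a profile in which each type's choice at each such history is optimal under this constraint, given the rest of the profile. Let $M\to\infty$ along a subsequence on which all choices and posteriors converge. The limit obeys Bayes' rule where it applies and admits no profitable one-shot deviation. It is thus a perfect equilibrium.

Consider a type in $E_i^0$ at stage $s$, before any departure. Suppose that he follows $\tau$ until his opponent departs from it. Whenever that happens, if ever, Lemma 4.1(3) shows that he receives at least
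$$z_i^jW_s-(4\ell+2)w_s.$$
If he departs now, he receives at most
$$z_i^0W_s+(2\ell+2)w_s.$$
Choose $\bar\lambda$ so that $z_i^j-z_i^0>(6\ell+4)(1-\bar\lambda)$ for $i=1,2$. Then the first quantity is larger, so he plays $\tau_i^s$. $\Box$

## 5 When No Finite Number of Levels Suffices

In this section we assume the following.

- (H1) The strict equilibrium $\sigma$ is the only equilibrium of $\Gamma$.
- (H2) The function $u_i(\cdot,\sigma_j)$ is one-to-one, for $i=1,2$.
- (H3) If $\sigma\in X_1\times X_2$ and $\beta_i^!(X_j)\subseteq X_i$ for $i=1,2$, then both inclusions are equalities.

**Theorem 5.1.** *Assume (H1)–(H3). Let $k,N\in\mathbb N$, $p,\epsilon\in(0,1)$ and $0<\bar\lambda<\lambda'<1$.*

1. *There is a finite belief space with a common prior, in which every $F_t$ is a point mass or is carried by $[\bar\lambda,\lambda']$, with the following property. For every Bayesian equilibrium there is a state of positive probability in $E_1^k\times E_2^k$ at which both discount factors lie in $[\bar\lambda,\lambda']$ and, with probability greater than $1-\epsilon$, the profile $\sigma$ is played at all of the first $N$ stages.*
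2. *There is an exact finite belief space with a common prior that has this property for every pure Bayesian equilibrium.*

The interval $[\bar\lambda,\lambda']$ may be arbitrarily short. We first work in a countable space, and truncate it at the end.

### 5.1 A Rich Belief Space

For part 1, let $\mathcal D$ be a countably infinite subset of $[\bar\lambda,\lambda']$. For part 2, let $\mathcal D=\{\bar\lambda\}$. Let $\mathcal F$ consist of the point masses at $1/2,1/3,\dots$ and of the finitely supported rational distributions on $\mathcal D$. A type is *patient* if $F_t\in\Delta(\mathcal D)$. Distances between distributions are taken in $\ell^1$.

Let $T_1$ be the odd positive integers and $T_2$ the even ones. Assign to each type $t$ a distribution $F_t\in\mathcal F$ and a finitely supported rational distribution $\mu_t$ on the opponent's types. Do so in such a way that $\mu_1=\delta_2$, that $\mu_t$ is carried by integers smaller than $t$ for $t\ge2$, and that each pair $(F,\mu)$ is assigned to infinitely many types of each player. For $M\in\{2,3,\dots,\infty\}$, let $P_M$ be the prior proportional to
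$$\sum_{t\le M}\frac1{t!}\,\delta_t\otimes\mu_t,$$
with the coordinates ordered by player.

Since $\sum_{r>t}1/r!\le1/(t\cdot t!)$, the belief $P_\infty(\cdot\mid t)$ is within $2/t$ of $\mu_t$ for $t\ge3$. Hence the space given by $P_\infty$ is *rich*: for each $i$ and each $F\in\mathcal F$, the beliefs of the types of player $i$ with $F_t=F$ are dense in $\Delta(T_j)$.

Until Section 5.4, fix a Bayesian equilibrium $\eta$ of this space. For part 2, assume that $\eta$ is pure.

### 5.2 Impatient Types

A type *follows* a history $h$ if, at every proper prefix of $h$, he plays with probability 1 the action that $h$ records for him. A history is *plain* if each player has a type who follows it. For plain $h$, let $X_i(h)$ be the set of actions that some type of player $i$ who follows $h$ plays at $h$ with probability 1.

Prefixes of plain histories are plain, and $(h,a)$ is plain if and only if $a\in X_1(h)\times X_2(h)$. Call a plain history $h$ *regular* if
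$$\sigma_i\in X_i(h)=\beta_i^!(X_j(h))\qquad\text{for }i=1,2.$$
A history is *consistent* with a pure course of action $\zeta$ of player $i$ if his actions in it are those that $\zeta$ prescribes.

**Lemma 5.2.** *Suppose that all plain histories of length less than $n$ are regular. Let $\zeta$ be a pure course of action of player $i$ with $\zeta(g)\in X_i(g)$ at all these histories $g$. Let $H$ be the set of plain histories of length $n$ that are consistent with $\zeta$. For each $h\in H$, let $\nu_h$ be a finitely supported distribution on types of player $j$ who follow $h$.*

*Then some type of player $i$ follows every $h\in H$, and at each such $h$ plays only best responses to $m_h=\sum_t\nu_h(t)\,\eta(t)(h)$.*

**Proof:** For each plain $g$ of length less than $n$, choose $\alpha_g\in\Delta(X_j(g))$ to which $\zeta(g)$ is the unique best response. After a small perturbation, its support is all of $X_j(g)$. Let $\pi$ be the distribution of the first $n$ stages when player $i$ uses $\zeta$ and player $j$ plays $\alpha_g$ at each $g$. The support of $\pi$ is $H$. Put
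$$\mu=\sum_{h\in H}\pi(h)\nu_h.$$

Against $\zeta$, a type in the support of $\nu_h$ generates $h$ with probability 1. So a player with belief $\mu$ who uses $\zeta$ reaches every history in $H$ with positive probability. He predicts $\alpha_g$ at each proper prefix $g$ of such a history, and $m_h$ at each $h\in H$. These finitely many predictions are continuous in the belief at $\mu$.

Consider a type with a known discount factor $\lambda$. At a history that he reaches with positive probability, he uses only actions whose stage payoff is within $2\lambda/(1-\lambda)$ of the best one against his prediction. By richness we may take $\lambda$ arbitrarily small and his belief arbitrarily close to $\mu$. Since the action sets are finite, induction on the length of $g$ shows that he then plays $\zeta(g)$ at each of the prefixes $g$, and only best responses to $m_h$ at each $h\in H$. $\Box$

**Lemma 5.3.** *Every plain history is regular.*

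**Proof:** We use induction on the length. Fix a plain $h$, and let
$$C_i=\operatorname{conv}\{\eta(t)(h):t\in T_i\text{ follows }h\}.$$
This set is nonempty. Apply Lemma 5.2 to a course of action with which $h$ is consistent. It shows that for each $m\in C_j$, some type who follows $h$ plays at $h$ a mixed best response to $m$.

By compactness, each point of $\overline{C}_j$ has a best response in $\overline{C}_i$. The game restricted to the compact convex sets $\overline C_1,\overline C_2$ has an equilibrium, which is therefore an equilibrium of $\Gamma$. By (H1) it is $\sigma$. Since $\sigma$ is strict, $\sigma_i$ is the unique best response to some $m\in C_j$. Hence $\sigma_i\in X_i(h)$.

In the same way, $\Delta(X_j(h))\subseteq C_j$ gives $\beta_i^!(X_j(h))\subseteq X_i(h)$. Equality follows from (H3). $\Box$

**Definition 5.4.** Let $g$ be plain, of length at most $N$. A type of player $i$ is *$(g,N)$-deaf* if he follows $g$, and plays $\sigma_i$ with probability 1 at every plain history of length less than $N$ that begins with $g$ and in which he has played only $\sigma_i$ since $g$. When $g$ is empty we say *$N$-deaf*.

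Each player has a $(g,N)$-deaf type. To see this, apply Lemma 5.2 with $n=N$ to the course of action that agrees with $g$ at the proper prefixes of $g$ and plays $\sigma_i$ elsewhere.

### 5.3 Patient Types

Deafness says nothing about histories that are not plain, and a type who mixes might lead to such a history. The next lemma provides patient types who do not mix. It is the only place where doubt about one's own discount factor is used.

**Lemma 5.5.** *For every $N$, the beliefs of the patient types of player $i$ who play a pure action at every plain history of length less than $N$ that they follow are dense in $\Delta(T_j)$.*

**Proof:** If $\eta$ is pure, this is richness. So let $\mathcal D$ be infinite. Let $S$ be the set of pure courses of action of player $i$, which is compact in the product topology. For $\zeta\in S$, let $x_r(\zeta,t)$ be player $i$'s expected payoff at stage $r$ against $\eta(t)$.

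**Step 1: choosing the belief.** For $r\le N$ there are only finitely many functions of the form $t\mapsto x_r(\zeta,t)-x_r(\zeta',t)$. Each nonzero one has expectation zero on a closed nowhere dense set of beliefs. Fix a belief $\mu$ outside these sets. Such beliefs are dense.

**Step 2: choosing the distribution of the discount factor.** Let $U(\zeta,\lambda)$ be the payoff of $\zeta$ under the belief $\mu$ and the discount factor $\lambda$. For $F\in\Delta(\mathcal D)$, let $S(F)$ be the set of maximizers of $U(\zeta,F)=\int U(\zeta,\lambda)\,dF(\lambda)$.

Fix $\lambda\in\mathcal D$ and an integer $n\ge1$. Consider the set of $F$ for which the oscillation of $U(\cdot,\lambda)$ on $S(F)$ is less than $1/n$. This set is open, because $S(\cdot)$ is upper hemicontinuous with compact values. It is also dense. Indeed, for any $F$ the convex function
$$y\mapsto\max_\zeta\big(U(\zeta,F)+yU(\zeta,\lambda)\big)$$
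is differentiable at arbitrarily small $y>0$. At such a point, $U(\zeta,\lambda)$ equals the derivative for every $\zeta\in S\big((F+y\delta_\lambda)/(1+y)\big)$.

By Baire's theorem there is $F$ such that $U(\zeta,\lambda)=U(\zeta',\lambda)$ for all $\zeta,\zeta'\in S(F)$ and all $\lambda\in\mathcal D$. After division by $1-\lambda$, both sides are power series with bounded coefficients, and $\mathcal D$ has an accumulation point in $(0,1)$. So the coefficients agree. By Step 1,
$$x_r(\zeta,t)=x_r(\zeta',t)\qquad\text{for all }\zeta,\zeta'\in S(F),\ r\le N,\ t\in T_j.\tag{2}$$

**Step 3: uniqueness.** Let $\zeta,\zeta'\in S(F)$, and let $h$ be a plain history of length less than $N$ that is consistent with both. By Lemma 5.3, some type $t$ of player $j$ follows $h$ and then plays $\sigma_j$. For this type, (2) gives $u_i(\zeta(h),\sigma_j)=u_i(\zeta'(h),\sigma_j)$. By (H2), $\zeta(h)=\zeta'(h)$.

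Fix $\zeta\in S(F)$. Let $O$ be the open set of pure courses of action that agree with $\zeta$ at all plain histories of length less than $N$ that are consistent with $\zeta$. Induction on the length shows that $S(F)\subseteq O$.

**Step 4: choosing the type.** By upper hemicontinuity, all optimal pure courses of action lie in $O$ whenever the distribution of the discount factor is close to $F$ and the belief is close to $\mu$. Richness provides such patient types, with beliefs arbitrarily close to $\mu$. By Kuhn's theorem, the equilibrium course of action of such a type is a mixture of optimal pure ones, hence of elements of $O$. He therefore plays $\zeta(h)$ with probability 1 at every plain $h$ of length less than $N$ that he follows. $\Box$

We can now pass deafness from one level of belief to the next.

**Lemma 5.6.** *For every $N$ there is $N'\ge N$ with the following property. If $t'$ is an $N'$-deaf type of player $j$, then some patient $N$-deaf type of player $i$ assigns probability greater than $p$ to $t'$.*

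**Proof:** Let $c>0$ satisfy $u_i(a,\sigma_j)\le-c$ for all $a\ne\sigma_i$. Let $\underline w=(1-\lambda')\bar\lambda^{N-1}$. A patient type has $w_r\ge\underline w$ for $r\le N$, and $W_{N'+1}\le(\lambda')^{N'}$. Choose $N'\ge N$ and $\kappa\in(0,1)$ so that
$$(1-\kappa)\big(c\underline w-2(\lambda')^{N'}\big)>2\kappa.\tag{3}$$

Let $H$ be the set of plain histories of length less than $N$ in which player $i$ played only $\sigma_i$. Let $H^*\subseteq H$ consist of the empty history and of the histories whose last profile is not $\sigma$. Every $h\in H$ consists of a unique $g(h)\in H^*$ followed by repetitions of $\sigma$.

For each $g\in H^*$ choose a $(g,N')$-deaf type $t_g$ of player $j$, with $t_\emptyset=t'$. Against constant play of $\sigma_i$, the type $t_g$ generates $g$ and then $\sigma$ up to stage $N'$. So these types are distinct. Moreover, $t_g$ generates a given $h\in H$ only if $g=g(h)$ or $g$ is longer than $h$.

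Give $t_g$ a weight proportional to $\theta^{|g|}$, where $|g|$ is the length of $g$. For small $\theta>0$, this belief assigns probability greater than $p$ to $t'$. Also, its posterior at each $h\in H$ assigns probability greater than $1-\kappa$ to $t_{g(h)}$. Both properties persist for nearby beliefs. By Lemma 5.5 they hold for a patient type $t$ who plays a pure action at every plain history of length less than $N'$ that he follows.

We claim that $t$ plays $\sigma_i$ at every $h\in H$, which means that he is $N$-deaf. Otherwise take a shortest $h\in H$ at which he does not. He follows $h$, reaches it with positive probability, and plays there a pure action $a\ne\sigma_i$.

Consider the continuation against $t_{g(h)}$. At a plain history of length less than $N'$ that both types follow, $t$ plays a pure action and $t_{g(h)}$ plays $\sigma_j$. Both types then follow the next history, so it is plain as well. By induction, $t_{g(h)}$ plays $\sigma_j$ up to stage $N'$. The continuation payoff of $t$ is thus at most $-c\underline w+(\lambda')^{N'}$.

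Suppose instead that $t$ plays $\sigma_i$ forever from $h$ on. By Lemma 5.3 the history remains plain up to stage $N'$, so his continuation payoff against $t_{g(h)}$ is at least $-(\lambda')^{N'}$. Against any other type this change costs at most $2$. By (3) it is profitable, a contradiction. $\Box$

### 5.4 Proof of Theorem 5.1

Suppose that none of the finite spaces given by $P_M$ has the required property. Let $\eta^M$ be an equilibrium that violates it, pure in the case of part 2. Pass to a subsequence along which $\eta^M(t)(h)$ converges for every $t$ and $h$, and call the limit $\eta$. For every $t$ we have $P_M(\cdot\mid t)\to P_\infty(\cdot\mid t)$ in $\ell^1$. Payoffs are bounded and continuous in the product topology, so $\eta$ is a Bayesian equilibrium of the rich space. In part 2 it is pure.

Set $N_{k+2}=N$, and let $N_{l-1}$ be a horizon that Lemma 5.6 assigns to $N_l$ for both players. Start with an $N_0$-deaf type $t^0$, and apply Lemma 5.6 repeatedly. We obtain patient types $t^1,\dots,t^{k+2}$ of alternating players such that $t^l$ is $N_l$-deaf and
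$$P_\infty(t^{l-1}\mid t^l)>p\qquad(1\le l\le k+2).$$

These finitely many strict inequalities also hold under $P_M$ for large $M$. In that space $t^l$ belongs to his player's set $E^{l-1}$. The state formed by $t^{k+1}$ and $t^{k+2}$ therefore lies in $E_1^k\times E_2^k$ and has positive probability.

Both of these types are $N$-deaf, and a history that consists of repetitions of $\sigma$ is plain. So under $\eta$ they play $\sigma$ at all of the first $N$ stages. Under $\eta^M$ they do so with probability tending to 1. This contradicts the choice of $\eta^M$. $\Box$

## 6 Examples

The first example adds two actions to the Prisoner's Dilemma and thereby makes the whole hierarchy indispensable.

**Example 6.1.** Consider the symmetric game in which the row player's payoff $u$ is as follows.

| | $D$ | $C$ | $C'$ | $C''$ |
|---|---|---|---|---|
| $D$ | 1 | 4 | 2 | 2 |
| $C$ | 0 | 3 | 0 | 3 |
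| $C'$ | −1 | 5 | 1 | 0 |
| $C''$ | −2 | 2 | 3 | 1 |

The upper left block is the Prisoner's Dilemma of Maor and Solan, and $\sigma=(D,D)$. If it is common knowledge that both discount factors are at least $1/2$, grim triggers sustain $(C,C)$.

Put $e(a,b)=u(a,b)-u(D,b)$. Then $e(a,b)+e(b,a)<0$ for every $(a,b)\ne(D,D)$. In an equilibrium both terms have nonnegative expectation, so (H1) holds. The first column gives (H2).

The unique best responses to $C,C',C''$ are $C',C'',C$, respectively. This cycle has odd length, so alternating best responses run through all three actions of both players. The only sets that satisfy the premise of (H3) are therefore $\{\sigma\}$ and $A_1\times A_2$. Both satisfy its conclusion.

By Theorem 5.1, the payoff $(3,3)$ is not attainable with any finite number of levels. All the inequalities used here are strict, so (H1)–(H3) hold on a neighborhood of this game, including its asymmetric members.

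The second example shows that the distinction is invisible to conditional-grim-trigger strategies.

**Example 6.2.** In Example 6.1, lower $u(C,C'')$ from 3 to 1. Now $C$ is strictly dominated by $D$. By Theorem 4.2, the payoff $(3,3)$ is attainable with one level, as it is in the Prisoner's Dilemma itself.

An opponent who uses a conditional-grim-trigger strategy based on $(D,D)$ and $(C,C)$ never plays $C''$. The two games therefore have the same cooperation events, in the sense of Maor and Solan, on every belief space.

## 7 Possible Generalizations

We leave three questions open.

1. Does Theorem 5.1(1) hold with an exact belief space? Lemma 5.5 does not exclude equilibria whose ties are tuned to known discount factors.
2. What is the classification when $\Gamma$ has no pure equilibrium? Both Theorem 4.2 and Theorem 5.1 use the strictness of $\sigma$.
3. With more than two players, can the least sufficient number of levels be finite and larger than one?
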